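# Long Posiforms of Quadratic Pseudo-Boolean Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

The nonnegativity of a quadratic pseudo-Boolean function in $n$ variables can be certified by a posiform. The functions with such a certificate of degree at most $k$ form a cone $\mathcal G_k$, dual to a level of the Sherali–Adams hierarchy for the Boolean quadric polytope. For $k\le 3$ this cone is generated by functions of $k$ variables, so $O(n^2)$ terms always suffice. Boros and Lari showed that this description fails for $k=4$ and $k=5$. We determine how long the certificates then become.

Fix $k\ge4$. A pairing argument shows that $O(n^{k-1})$ terms suffice. We prove that $\Omega(n^{k-1})$ terms can be necessary in degree $k$, and $\Omega(n^{k-2})$ terms even if the degree is unrestricted. We also prove, with no complexity assumption, that no deterministic multitape Turing machine decides membership in $\mathcal G_k$ in time $O(n^{k-1-\varepsilon})$ for any $\varepsilon>0$.

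## Basic Notations and Definitions

We write $[n]=\{1,\dots,n\}$ and $\bar x=1-x$, and identify a real function on $\{0,1\}^n$ with its multilinear polynomial. A *QPBF* is such a function of degree at most two. For a set $V$ of variables, $x_V$ is their product.

A *term* is a possibly empty product of literals on distinct variables. A *posiform* is a linear combination of terms with positive coefficients. Its *length* is the number of its terms, and its *degree* is the largest number of literals in one of them.

Following (Boros and Lari 2014), let $\mathcal F_k$ be the cone generated by the nonnegative QPBFs that depend on at most $k$ variables. Let $\mathcal G_k\supseteq\mathcal F_k$ be the cone of QPBFs with a posiform of degree at most $k$. Linearizing the inequalities $f\ge0$, $f\in\mathcal G_k$, gives a relaxation $\mathbf Q_k$ of the Boolean quadric polytope, a level of the hierarchy of (Sherali and Adams 1990). By duality, $f\in\mathcal G_k$ exactly when the linearization of $f$ is nonnegative on $\mathbf Q_k$.

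We write $g\preceq h$ if $h-g$ has a posiform of degree at most $k$. Two facts will be used throughout.

- If $g\le h$ pointwise and the two functions together involve at most $k$ variables, then $g\preceq h$.
- Every term of a posiform of $f$ vanishes at every zero of $f$.

A *signed measure* $\mu$ assigns real weights to binary points, and $\mu(g)$ is the weighted sum of the values of $g$. Constants in asymptotic notation may depend on $k$.

## Lengths of Posiforms

### Upper bounds

By Carathéodory's theorem, every member of $\mathcal F_k$ has a posiform of degree at most $k$ and length $O(n^2)$. This covers $\mathcal G_3$, since $\mathcal G_3=\mathcal F_3$ by (Boros, Crama, and Hammer 1992). Examples in six variables given in (Boros and Lari 2014) show that $\mathcal G_k\ne\mathcal F_k$ for $k=4,5$. Lemma 7 of that paper arranges the quartic terms of a posiform in pairs, and the same idea gives a general bound.

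**Proposition 1** *Let $k\ge3$ and $D=\sum_{j<k}\binom nj$. Every $f\in\mathcal G_k$ has a posiform of degree at most $k$ and length at most $2D$. Membership in $\mathcal G_k$ is the solvability of $D$ linear equations in nonnegative unknowns.*

**Proof.** Take a posiform of $f$ of degree at most $k$, and consider its terms that use exactly the variables of a $k$-set $S$. Their contributions to the coefficient of $x_S$ cancel. Hence their sum is a positive combination of pairs $t+t'$ in which $x_S$ cancels. These pairs and the terms of degree below $k$ lie in the $D$-dimensional space of polynomials of degree below $k$. This gives the linear system, and Carathéodory's theorem gives the length. □

Theorems 2 and 9 below show how little the length bound can be improved. Theorem 12 shows that deciding membership takes almost as many steps as this system has equations.

### Earlier lower bounds

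The closest results concern refutations of CNF formulas. In (Atserias, Lauria, and Nordström 2016), formulas with Sherali–Adams refutations of degree $k$ are shown to need size $n^{\Omega(k)}$ in any degree.

For resolution, (Berkholz 2012) gives formulas whose refutations of width $w$ have length $\Omega(n^{w-1})$, against a trivial upper bound $O(n^w)$, although constant length suffices in width $w+1$. That paper also proves an unconditional time bound for deciding refutability in width $w\ge15$, with exponent $(w-3)/12$ in the size of the formula.

An unconditional bound $n^{\Omega(k)}$ for large $k$ was recently obtained for Weisfeiler–Leman equivalence (OpenAI 2026). Its levels interleave with Sherali–Adams levels for graph isomorphism (Atserias and Maneva 2013).

Our bounds concern exact representations of unconstrained quadratic functions, and we make no claim about refutations. In this setting we obtain the exact exponent of the length in degree $k$, for every $k\ge4$.

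### Posiforms of arbitrary degree

**Theorem 2** *For $k\ge4$ and $n\ge3(k-2)$ there is an $f\in\mathcal G_k$ in $n$ variables such that every posiform of $f$, of any degree, has length at least $\lfloor n/(3k-6)\rfloor^{k-2}$.*

**Proof.** Put $r=k-2$ and $m=\lfloor n/(3r)\rfloor$. For $i\in[r]$ take variables $x_{i,1},\dots,x_{i,m}$ and $y_{i,1},\dots,y_{i,2m}$, and constants $y_{i,0}=1$, $y_{i,2m+1}=0$. Define

$$e_i=\sum_{a=0}^m(y_{i,2a}-y_{i,2a+1}),\qquad E=\sum_{i<j}\ \sum_{a,b=0}^m y_{i,2a}\bar y_{i,2a+1}y_{j,2b}\bar y_{j,2b+1},$$

$$H=\sum_{i=1}^r\Big(\sum_{j=1}^{2m-1}\bar y_{i,j}y_{i,j+1}+\sum_{a=1}^m(y_{i,2a-1}-y_{i,2a}-x_{i,a})^2\Big).$$

Note that $1-e_i=\sum_{a=1}^m(y_{i,2a-1}-y_{i,2a})$. We claim that for a sufficiently large $C=C(n,k)$,

$$\begin{aligned}
\prod_i\sum_a x_{i,a}&\preceq\prod_i(1-e_i)+CH,\\
\prod_i(1-e_i)&\preceq1-\sum_ie_i+C(E+H),\\
E&\preceq\sum_{i<j}e_ie_j+CH.
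\end{aligned}$$

For the first relation, exchange the factors one at a time. The difference of the two products becomes a sum of expressions $\pm(y_{i,2a-1}-y_{i,2a}-x_{i,a})x_V$ with $|V|=r-1$. Each involves $k$ variables and is at most the corresponding square in $H$.

For the second, use

$$\prod_i(1-e_i)-1+\sum_ie_i=\sum_{i<j}e_ie_j\prod_{l<i}(1-e_l).$$

The right side is a sum of expressions $\pm(y_{i,2a}-y_{i,2a+1})(y_{j,2b}-y_{j,2b+1})x_V$ with $|V|\le r-2$. Each involves at most $k$ variables, and is at most the corresponding term of $E$ plus $\bar y_{i,2a}y_{i,2a+1}+\bar y_{j,2b}y_{j,2b+1}$.

The third follows from $v\bar v'w\bar w'\le(v-v')(w-w')+\bar vv'+\bar ww'$.

Combining the three, we get

$$f=1-\sum_ie_i+C\sum_{i<j}e_ie_j+(C^2+2C)H\in\mathcal G_k.$$

For $p\in\{0,\dots,2m\}^r$ consider the point where $y_{i,j}=1$ iff $j\le p_i$, and $x_{i,a}=1$ iff $p_i=2a-1$. There $H=0$, and $e_i$ indicates whether $p_i$ is even. So $f=1$ at the $m^r$ points with all $p_i$ odd, and $f=0$ if exactly one $p_i$ is even.

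Suppose a term equals 1 at two odd points $p,p'$ with $p_i<p'_i$. Increase $p_i$ by one. At the new point every variable has the value it has at $p$ or at $p'$, so the term equals 1 at a zero of $f$. Hence a posiform of $f$ needs a different term for each odd point. □

## Networks and Their Quadratic Functions

From now on $k\ge4$ is fixed and $d=k-1$. We store a $d$-tuple as a term of degree $d$, and use the one spare variable to move it, one literal at a time. Moving configurations through one-way gadgets with one spare pebble is a technique from (Kolaitis and Panttaja 2003; Berkholz 2012). The additional work here is to control arbitrary linear cancellation between terms, with a quadratic function and no loss in the degree.

### Stations and wires

A *network* consists of stations and wires, with disjoint sets of variables. A station has a finite alphabet $A$ and one or three *ports*. A port $P$ has a literal $P(i,a)$ for each *color* $i\in[d]$ and each $a\in A$. For $\xi\in A^d$ we put $[P,\xi]=\prod_iP(i,\xi_i)$.

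A *plain station* has variables $x_{i,a}$ and one port, with $P(i,a)=x_{i,a}$. We use the same name for the station and its port. All tuples are *legal* there. Some plain stations are declared *sinks*.

A *junction* has variables $\alpha_a,\beta_a,\gamma_a$, and $x_{i,a}$ for $3\le i\le d$. It comes with a set $\mathcal T\subseteq A^3$ such that

$$(a,b,c'),\ (a',b,c),\ (a,b',c)\in\mathcal T\ \Longrightarrow\ (a',b',c')=(a,b,c).\tag{1}$$

In particular, two distinct triples agree in at most one coordinate. Writing $x_\zeta=\prod_{i\ge3}x_{i,\zeta_i}$, the three ports are given by

$$[P_0,(a,c,\zeta)]=\alpha_a\bar\gamma_cx_\zeta,\quad[P_1,(a,b,\zeta)]=\alpha_a\bar\beta_bx_\zeta,\quad[P_2,(b,c,\zeta)]=\beta_b\bar\gamma_cx_\zeta.$$

The legal tuples are those arising in this way from some $(a,b,c)\in\mathcal T$. The function $\Delta_{abc}=\alpha_a\bar\beta_b\gamma_c+\bar\alpha_a\beta_b\bar\gamma_c$ is quadratic, and

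$$[P_1,(a,b,\zeta)]+[P_2,(b,c,\zeta)]=[P_0,(a,c,\zeta)]+\Delta_{abc}x_\zeta.\tag{2}$$

A *wire* from a port $P$ to a port $P'$ is specified by partial maps $\pi_1,\dots,\pi_d$ between their alphabets. Let $\pi$ be the product map. A *track* of color $i$ is a pair $(i,a)$ with $a\in\operatorname{dom}\pi_i$. Its *tail literal* is $P(i,a)$, and its *head literal* is $P'(i,\pi_ia)$.

A *route* is a tuple in $\operatorname{dom}\pi$ that is legal at $P$; we also view it as a set of $d$ tracks. Two tracks are *adjacent* if they belong to a common route. Legality depends only on the first two colors. So a track of color 1, together with an adjacent track of every other color, is a route.

One plain station, the *source*, has a one-letter alphabet and variables $s_1,\dots,s_d$. It meets only one wire, which leaves it.

We require that no wire is a loop and that at most one wire joins any two stations. This can be arranged by subdividing every other wire twice, and we do so without further mention. A subdivision replaces $\pi$ by the identity on $\operatorname{dom}\pi$, leading to a new plain station, followed by $\pi$.

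### The penalty function

A wire has $L=d+3$ *layers*. In every layer, a track of color 1 has variables $g_1,\dots,g_d$, of which $g_1$ is its *input* and $g_d$ its *output*. Every other track has just an input and an output. We impose two kinds of rules.

1. Along each track, $v\le w$ holds for the following pairs $(v,w)$: the tail literal and the first input; each output and the next input; the last output and the head literal. The penalty is $v\bar w$.
2. Take a layer, a track of color 1 with variables $g_1,\dots,g_d$, and an adjacent track of color $i\ge2$ with input $h$ and output $h'$. Then $vg\le w\le v$ holds for $(v,g,w)=(g_{i-1},h,g_i)$ and for $(v,g,w)=(h,g_d,h')$. The penalty is $g(v-w)+2\bar vw$.

Each penalty is 0 if its rule holds and at least 1 otherwise. The penalty of a junction is $\sum_{\mathcal T}\Delta_{abc}$, that of a sink is the sum of its variables, and that of any other station is 0. Let $\Pi$ be the sum of all penalties and $Z$ its set of zeros. With a new variable $u$ and a number $M>0$, define the QPBF

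$$f=u\Big(d-1-\sum_{i=1}^ds_i\Big)+M\Pi.\tag{3}$$

The first summand is the usual quadratization of $-s_1\cdots s_d$ (Freedman and Drineas 2005).

**Lemma 3** *For a route $\xi$ of a wire from $P$ to $P'$ we have $[P,\xi]\preceq[P',\pi\xi]+\Pi$. If $s_1\cdots s_d\preceq M\Pi$, then $f\in\mathcal G_k$.*

**Proof.** Replace the factors of $[P,\xi]$, one at a time, by the inputs of the first layer. Advance the factor of color 1 from $g_1$ to $g_d$, and then replace the other factors by their outputs. Continue through the layers to the head literals.

Each step replaces a term $tv$ by $tw$, where $tv$ is at most $tw$ plus the penalty of one rule. This inequality involves $d+1=k$ variables. No rule is used twice, and unused penalties are $\succeq0$. This proves the first claim.

For the second, $u(d-1-\sum_is_i)+s_1\cdots s_d$ is a nonnegative function of $k$ variables. □

The rules inside a wire are Horn implications. Thus a set $T$ of its variables has a *closure* $\operatorname{cl}(T)$, the least superset whose indicator satisfies them. We write $T^{>j}$ for the part of $T$ after layer $j$.

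**Lemma 4** *Every element of $\operatorname{cl}(T)$ lies on a track that meets $T$ in the same or an earlier layer.*

*Suppose that $T$ has only inputs in layer $j$, and that the tracks met by $\operatorname{cl}(T)$ in that layer include no route. Then $\operatorname{cl}(T)$ has no output in layer $j$, and hence $\operatorname{cl}(T)^{>j}=\operatorname{cl}(T^{>j})$.*

**Proof.** Each implication adds a variable on the track of one of its premises, in the same or the next layer. This gives the first claim.

For the second, consider the first output of layer $j$ to be added. It has color 1, since the other outputs need such an output as a premise. On its track, the largest index present among $g_1,\dots,g_d$ grows in steps of one. The step to $g_i$ needs the input of an adjacent track of color $i$. These tracks form a route, a contradiction. □

### Valuations

A *valuation* consists of numbers $z(P,\xi)\ge0$ that vanish at sinks and at illegal tuples, equal 1 at the source, and satisfy

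$$z(P_0,(a,c,\zeta))=z(P_1,(a,b,\zeta))+z(P_2,(b,c,\zeta))\quad\text{for }(a,b,c)\in\mathcal T\tag{4}$$

at every junction, and

$$z(P,\xi)=z(P',\pi\xi)\quad\text{for }\xi\in\operatorname{dom}\pi\tag{5}$$

on every wire. A valuation extends over a subdivision by copying the values on $\operatorname{dom}\pi$ and using 0 elsewhere.

An *almost valuation* may violate (5) for one route of one wire, other than the source wire. A term is then *critical* if it has a wire variable on each of the $d$ tracks of that route. For a valuation, no term is critical.

**Theorem 5** *If a network has an almost valuation, then every posiform of degree at most $k$ of the function (3) contains a critical term. If it has a valuation, then $f\notin\mathcal G_k$.*

We fix an almost valuation and prove this with three lemmas. Call an assignment to the variables of a station *quiet* if the penalty of the station and all its terms $[P,\xi]$ with $\xi$ legal vanish there. The zero assignment is always quiet.

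**Lemma 6** *Every station has a signed measure $\mu$ that is negative only on quiet assignments and annihilates all polynomials of degree below $d$. For each port $P$ it satisfies $\mu([P,\xi])=z(P,\xi)$, and it annihilates all other products of $d$ literals of $P$.*

**Proof.** Take an assignment $\eta$ and disjoint nonempty sets $D_1,\dots,D_d$ of variables. Their *cube* gives weight $(-1)^{|I|}$ to the point obtained from $\eta$ by flipping $\bigcup_{i\in I}D_i$, for each $I\subseteq[d]$. It annihilates every function that is independent of some $D_i$. It has value 1 on a term of degree $d$ that is true at $\eta$ and has one variable in each $D_i$. We take for $\mu$ a nonnegative combination of cubes whose vertices other than $\eta$ are quiet.

At a sink take $\mu=0$. At any other plain station, let $\eta$ have ones exactly at the variables $x_{i,\xi_i}$, let $D_i=\{x_{i,\xi_i}\}$, and give this cube the coefficient $z(P,\xi)$.

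At a junction fix $(a,b,c)\in\mathcal T$ and $\zeta$. Set $\alpha_a=1$, $\gamma_c=0$ and $x_{i,\zeta_i}=1$. Set the other $\alpha$ and $x$ variables to 0, and the other $\gamma$ variables to 1. For $b'\ne b$, set $\beta_{b'}=1$ exactly when $\mathcal T$ has a triple beginning with $(a,b')$.

By (1), every other triple $(a',b',c')\in\mathcal T$ now satisfies $\alpha_{a'}\le\beta_{b'}\le\gamma_{c'}$. This remains true whatever values $\alpha_a,\beta_b,\gamma_c$ are given. Use two cubes, both with $D_i=\{x_{i,\zeta_i}\}$ for $i\ge3$:

- $\beta_b=0$, $D_1=\{\alpha_a\}$, $D_2=\{\beta_b,\gamma_c\}$, with coefficient $z(P_1,(a,b,\zeta))$;
- $\beta_b=1$, $D_1=\{\alpha_a,\beta_b\}$, $D_2=\{\gamma_c\}$, with coefficient $z(P_2,(b,c,\zeta))$.

The function $\Delta_{abc}$ vanishes on both cubes, and every flip leads to a quiet assignment. Sum over all $(a,b,c)$ and $\zeta$. The values at $P_0$ are correct by (4). □

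The *window* $W_q$ of a station $q$ consists of its own variables, layers $1,\dots,L-2$ of its outgoing wires, and layers $2,\dots,L$ of its incoming wires.

**Lemma 7** *There is a linear functional $\tau$ on the polynomials of degree at most $k$ in the network variables such that:*

*(a) $\tau$ vanishes in degree below $d$;*

*(b) $\tau(x_V)=1$ if $V$ consists of one variable of each color from the window of the source;*

*(c) every noncritical term $t$ with $\tau(t)<0$ equals 1 at some point of $Z$.*

**Proof.** Extend an assignment $\eta$ of $q$ to an assignment $\eta^*$ of $W_q$ by giving each wire variable the value of the literal at the $q$-end of its track. Let $\mu_q^*$ be the image of the measure of Lemma 6 under this map.

Define $\tau$ to be 0 in degree below $d$. For $|V|=d$, put $\tau(x_V)=\mu_q^*(x_V)$ if $V\subseteq W_q$, and $\tau(x_V)=0$ if $V$ lies in no window. Two windows meet only within one wire. By Lemma 6 and (5), they prescribe the same value unless $x_V$ is critical. On critical monomials choose the values arbitrarily. This gives (a) and (b). It remains to define $\tau$ in degree $k$ and to prove (c).

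*Points of $Z$.* Let $\eta$ be quiet at $q$, and let $V\subseteq W_q$. Give $q$ the assignment $\eta$, and set all other stations to zero. In each wire take as *generators* the first-layer inputs whose tail literals are true, and the elements of $V$ in that wire at which $\eta^*=1$. Set exactly their closure to 1. Call the resulting point $\omega(\eta,V)$. Lemma 4 shows the following.

- In a wire not leaving $q$, the first layer has no true output. If the wire does not enter $q$ either, all later layers are zero.
- In a wire entering $q$, the true variables after the first layer lie on tracks with true head literals.
- In a wire leaving $q$, the true variables lie on tracks with true tail literals. These tracks include no route, so layer $L-1$ has no true output and layer $L$ is zero.

Hence $\omega(\eta,V)$ lies in $Z$ and agrees with $\eta^*$ on $V$. Outside $W_q$ it depends on $\eta$ only in layer $L-1$ of the wires leaving $q$.

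Now let $S$ be a set of at most $k$ variables with $x_S$ noncritical. We prove (c) for the terms $t$ whose set of variables is $S$.

*Case 1: $S$ lies in a window $W_q$.* If $|S|=k$, choose one such $q$ and put $\tau(x_S)=\mu_q^*(x_S)$. Then $\tau=\mu_q^*$ on functions of $S$. If $\tau(t)<0$, then $t(\eta^*)=1$ for some $\eta$ of negative weight. This $\eta$ is quiet, and $t=1$ at $\omega(\eta,S)$.

*Case 2: $S$ lies in no window.* If $|S|\le d$, then $\tau(t)=0$, so let $|S|=k$. Suppose that $V=S\setminus\{y\}$ lies in $W_q$. We claim that there is a constant $c_V\in\{0,1\}$ such that, for every quiet $\eta$, some point of $Z$ agrees with $\eta^*$ on $V$ and has $y=c_V$.

This is clear if $y$ has the same value at all the points $\omega(\eta,V)$. Otherwise $y$ is true at one of them and lies in layer $L-1$ of a wire from $q$ to some $q'$. Since $y\in W_{q'}$ and $S\not\subseteq W_{q'}$, at most $d-1$ elements of $V$ lie in layers $2,\dots,L$ of that wire. These elements miss some color $i$. They also miss one of the $d$ layers $2,\dots,L-2$, say layer $j$.

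By Lemma 4, at every $\omega(\eta,V)$ layer $j$ has no true output, and no variable of color $i$ after layer $j$ is true. In particular, $y$ does not have color $i$. Add $y$ to the generators. Nothing changes before layer $L-1$. Color $i$ is still absent from layer $L$, which therefore has no true output. The new point lies in $Z$, and the claim holds with $c_V=1$.

Let $\nu_V$ be the marginal of $\mu_q^*$ on $V$, extended by $y=c_V$. On the monomials of proper subsets of $S$ it vanishes, except that $\nu_V(x_V)=\tau(x_V)$. Put $\tau(x_S)=\sum_V\nu_V(x_S)$, with one summand for each $d$-subset of $S$ that lies in a window. Then $\tau=\sum_V\nu_V$ on functions of $S$. If $\tau(t)<0$, then some $\nu_V(t)<0$, and the claim provides a point of $Z$ where $t=1$. □

The functional $\tau$ annihilates all quadratic functions. The next lemma supplies a part that detects the first summand of (3).

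**Lemma 8** *There is a linear functional $\sigma$ with $\sigma(1)=\sigma(s_i)=1$ for all $i$, such that for every term $t$ of degree at most $d$ in the network variables:*

*(a) if $t$ is noncritical and vanishes on $Z$, then $\sigma(t)\le\tau(t)$;*

*(b) if $\sigma(t)<0$, then $t=1$ at a point of $Z$ where exactly one $s_i$ is zero.*

**Proof.** Regard $s_1,\dots,s_d$ as layer 0 of the source wire, and include their rules in the closure. Let $X$ consist of layers $0,\dots,L$, and let $W$ consist of layers $0,\dots,L-2$.

The point $o=\omega(0,\emptyset)$ is zero on $X$. For a closed set $C\subseteq W$, setting $C$ to 1 in $o$ gives a point $o_C\in Z$. Choose weights for these points, from the largest sets downwards, so that the closed supersets of each $C$ within $W$ have total weight 1. The resulting signed measure $\kappa$ satisfies, for $V\subseteq X$,

$$\kappa(x_V)=\begin{cases}1&\text{if }\operatorname{cl}(V)\subseteq W,\\0&\text{otherwise.}\end{cases}$$

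By Lemma 4,

$$\kappa(x_V)=\kappa(x_{V^{>j}})\quad\text{if $V$ misses a color and misses layer $j$, where $1\le j\le L-2$.}\tag{6}$$

Define $\sigma(g)$ by substituting 1 in $g$ for all variables of layers 0 and 1, and then applying $\kappa$. Under both $\sigma$ and $\kappa$, variables outside $X$ are fixed at their values in $o$.

Let $V\subseteq X$ and $|V|\le d$. If $V$ avoids layers 0 and 1, then $\sigma(x_V)=\kappa(x_V)$. Otherwise $V$ misses one of the layers $2,\dots,L-2$, and (6) gives the same equality provided $V$ misses a color. So $\sigma$ and $\kappa$ can differ on a monomial $x_V$ of degree at most $d$ only if $V\subseteq X$ has one variable of each color. If they do differ, then $\kappa(x_V)=0$ and $\sigma(x_V)=1$. In that case $V\subseteq W$, and so $\tau(x_V)=1$.

In (a) we have $\kappa(t)=0$. By the last paragraph, $\sigma(t)=(\sigma-\kappa)(t)$ is either 0 or $\tau(t)$. Since $\tau(t)\ge0$ by Lemma 7, (a) follows.

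In (b), the literals of $t$ outside $X$ are true at $o$, and we may delete them. Let $S$ be the set of variables of $t$, and $T$ the set of uncomplemented ones. As $\sigma$ is nonnegative on monomials, $T\ne S$. Hence $T$ misses some color $i$.

If $S$ avoids layers 0 and 1, put $j=1$. Otherwise at most $d-1$ elements of $S$ lie after layer 1, and we choose a layer $j\in\{2,\dots,L-2\}$ disjoint from $S$. In both cases $\sigma(x_V)=\kappa(x_{V^{>j}})$ for all $V\subseteq S$; in the second case, apply (6) to $V^{>1}$.

Since $\sigma(t)\ne0$, the literals of $t$ before layer $j$ are uncomplemented, and those after layer $j$ are all true at some $o_{C'}$. Let $C=\operatorname{cl}(T\cup\{s_l:l\ne i\})$. By Lemma 4, $C$ misses color $i$ and $C^{>j}=\operatorname{cl}(T^{>j})\subseteq C'$. Thus $C\subseteq W$, and $o_C$ is the required point. □

**Proof of Theorem 5.** For $g,h$ not involving $u$, define $\rho(g+uh)=\tau(g)+\sigma(h)$. Since $d\ge3$, we have $\tau(\Pi)=0$, and so $\rho(f)=-1$.

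The function $f$ vanishes on $Z$ when $u=0$. When $u=1$, it vanishes at the points of $Z$ where exactly one $s_i$ is zero. A noncritical term in a posiform of $f$ of degree at most $k$ has the form $t$, $\bar ut$ or $ut$, with $t$ free of $u$. Its value under $\rho$ is $\tau(t)$, $\tau(t)-\sigma(t)$ or $\sigma(t)$. These are nonnegative by Lemmas 7(c), 8(a) and 8(b), respectively. So some term is critical. □

## Lower Bounds in Degree k

### The length of a posiform

A counter shows that Proposition 1 has the right order of magnitude.

**Theorem 9** *Fix $k\ge4$. For all large $n$ there is an $f\in\mathcal G_k$ in $n$ variables whose posiforms of degree at most $k$ all have length $\Omega(n^{k-1})$. The same function has a posiform of degree at most $k+1$ and length $O(n^2)$.*

**Proof.** Take a plain station $q$ with alphabet $\{0,\dots,m-1\}\cup\{*\}$. Consider the sequence that starts with

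$$\xi^0=(*,0,\dots,0),\qquad\xi^1=(0,*,\dots,*),$$

continues with all of $\{0,\dots,m-1\}^d$ in counting order, and ends with $\xi^*=(*,\dots,*)$.

The counting steps are made by $d$ wires from $q$ to itself. The $j$th wire maps $m-1$ to 0 in the colors below $j$. It maps $a$ to $a+1$, for $a\le m-2$, in color $j$. In the other colors it is the identity on $\{0,\dots,m-1\}$.

Wires with a single route make the three remaining steps, lead from the source to $\xi^0$, and lead from $\xi^*$ to a sink. The network has $O(m)$ variables. We choose $m=\Theta(n)$ and leave the remaining variables unused.

After subdivision, the routes form one directed path of pairs (port, tuple) from the source to the sink. Let $M>m^d$ be the number of routes. Lemma 3 bounds $s_1\cdots s_d$ by the final term of the path plus $M\Pi$, and that term is $\preceq\Pi$. So the function $f$ given by (3), with $M+1$ in place of $M$, lies in $\mathcal G_k$.

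Choose any route other than the first. Put $z=1$ on the part of the path before it, and $z=0$ elsewhere. This is an almost valuation. By Theorem 5, every posiform of $f$ of degree at most $k$ has a term that is critical for this route. A term is critical for at most $\binom kd=k$ routes, so the length is at least $m^d/k$.

For the short posiform, take $[q,\xi^0]\preceq[q,\xi^1]+3\Pi$ and multiply it by the variable $x_{1,*}$ of $q$. We have

$$x_{1,*}[q,\xi^0]=[q,\xi^0],\qquad x_{1,*}[q,\xi^1]\preceq[q,\xi^*],\qquad x_{1,*}\Pi\preceq\Pi.$$

Thus in degree $k+1$ the counting can be skipped, and Lemma 3 is needed only $O(1)$ times. Since $\Pi$ has a cubic posiform of length $O(n^2)$, the total length is $O(n^2)$. □

### The time to decide membership

To simulate a computation we need to add values without losing the information held in the first two colors. We use the graphs of (Ruzsa and Szemerédi 1978), obtained from the sphere construction of (Behrend 1946).

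Fix a power of two $B\ge2$, and let $r\ge1$. Apart from the source, all stations now have the alphabet $A=\{0,\dots,2B-1\}^r$. Put $A_0=\{0,\dots,B-1\}^r$ and $\Xi=A_0^d$. Constants may depend on $B$.

**Lemma 10** *There are two subnetworks, a* splitter *and a* merger, *each with $O(r^2)$ stations and wires and three distinguished plain stations $p_0,p_1,p_2$, such that:*

*(a) any nonnegative values at $p_0,p_1,p_2$ that vanish outside $\Xi$ and satisfy $z(p_0,\xi)=z(p_1,\xi)+z(p_2,\xi)$ extend to the subnetwork, subject to the conditions of a valuation;*

*(b) for $\xi\in\Xi$, the splitter has $[p_0,\xi]\preceq[p_1,\xi]+[p_2,\xi]+O(r)\Pi$, and the merger has $[p_1,\xi]+[p_2,\xi]\preceq[p_0,\xi]+O(r)\Pi$.*

**Proof.** For each integer $0\le R\le rB^2$ take a junction $J_R$ with

$$\mathcal T_R=\{(a,a+c,c):a,c\in A_0,\ \|a-c\|^2=R\}.$$

Under the hypothesis of (1), the vectors $b-2a$, $2c-b$ and $c-a$ all have squared Euclidean norm $R$. The third is the mean of the first two, so all three are equal. Hence $b=a+c$, and (1) follows.

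Let $\theta_0(a,c)=(a,c)$, $\theta_1(a,c)=(a,a+c)$ and $\theta_2(a,c)=(a+c,c)$. We connect $p_h$ to the ports $P_h$ by applying $\theta_h$ one digit at a time.

Put $p_{h,0,0}=p_h$, and let $p_{h,r,R}$ be the port $P_h$ of $J_R$. For $0<j<r$ and $0\le R\le jB^2$, let $p_{h,j,R}$ be a new plain station. For each pair of digits $v,w<B$, add a wire from $p_{h,j-1,R}$ to $p_{h,j,R+(v-w)^2}$. It is defined on the tuples whose first two entries have $j$th digits $v,w$, and it replaces these digits by $\theta_h(v,w)$.

Since $\theta_h$ is injective, these wires link the pairs (port, tuple) into disjoint paths, and they can be reversed. For $\xi\in\Xi$, the path from $(p_h,\xi)$ ends at the legal tuple $(\theta_h(\xi_1,\xi_2),\xi_3,\dots,\xi_d)$ of $J_R$, where $R=\|\xi_1-\xi_2\|^2$.

Reverse the wires with $h=1,2$ for the splitter, and those with $h=0$ for the merger. For (a), make $z$ constant along these paths and zero elsewhere. Part (b) follows from Lemma 3 and (2). □

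We use alternating machines with a set $Q$ of control states and one bounded tape. The head position is part of the control state. A deterministic state reads and rewrites one cell. An existential or universal state has two successor states and leaves the tape unchanged. The remaining states accept or reject.

The next lemma is an alternating form of the simulation of (Hennie and Stearns 1966; Pippenger and Fischer 1979). We include the proof because the length of the tape matters.

**Lemma 11** *Fix a deterministic multitape Turing machine that halts within $2^\nu\ge\ell$ steps on inputs of length $\ell$, where $\nu=O(\log\ell)$. From an input one can construct an alternating machine with $\nu+O(1)$ tape bits and $O(\ell^2)$ control states that accepts exactly when the given machine does. All its computation paths from the initial configuration halt. The construction takes time $\ell^{O(1)}$, with an absolute exponent.*

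**Proof.** Let the tapes be two-way infinite, let the machine idle after halting, and mark each scanned cell with the current state.

For a time interval $I=[t2^j,(t+1)2^j]$, cut every tape into aligned segments of length $2^j$. The *frame* of $I$ on a tape consists of the segment holding the head at the start of $I$, and two segments on each side. Only cells of the frame change during $I$. The frames of the two halves $I',I''$ of $I$ lie inside the frame of $I$.

A *claim* names an interval, one of its two ends, a tape, a position relative to the frame, and the symbol found there. The number $t$ and the position take $(\nu-j)+(j+3)$ bits and are kept on the tape. Everything else is kept in the control. The alternating machine first guesses a claim exhibiting the accepting state at the end of $[0,2^\nu]$. It verifies claims as follows.

- A claim about the start of $[0,2^\nu]$ is compared with the input, which is built into the control.
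- For the end of an interval of length 1, it guesses the contents of all frames at the start, checks the transition, and verifies the guesses universally.
- A claim about the start of $I'$, the start of $I''$, or the end of $I$ is replaced by a claim about the same cell. The new claim concerns the end of the last completed half of $I$ whose frame contains the cell, or the start of $I$ if there is no such half.

The last operation needs the offsets of the frames of the halves within the frame of $I$. These are bounded multiples of $2^{j-1}$. The first is determined by the head position at the start of $I$. The second is then determined by the head position at the end of $I'$, and is not needed for a claim about the start of $I'$.

The machine guesses the offsets it needs. It verifies each in a separate universal branch, overwriting the stored position by a guessed position of the marked cell consistent with that offset.

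Every new claim concerns an earlier event in the depth-first traversal of the intervals. So all paths halt, and correctness follows by induction. All updates can be made in place with $O(\log\nu)$ further bits. Together with a position in the input, this gives $\ell\nu^{O(1)}=O(\ell^2)$ control states. □

As in (Adachi, Iwata, and Kasai 1984), we finish by applying the time hierarchy theorem. In the form needed here, it says that for each integer $c\ge2$ some language is decidable in time $O(\ell^c)$, but not in time $O(\ell^{c-1})$, on deterministic multitape machines (Hennie and Stearns 1966).

**Theorem 12** *Fix $k\ge4$ and $\varepsilon>0$. No deterministic multitape Turing machine decides in time $O(n^{k-1-\varepsilon})$ whether a QPBF in $n$ variables, given by its list of coefficients, belongs to $\mathcal G_k$. This holds even for functions in $\mathcal G_{k+1}$ with minimum 0 and integer coefficients of $O(\log n)$ bits.*

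**Proof.** We may assume $\varepsilon\le1$. Take a language as above, and apply Lemma 11 to an input of length $\ell$, with $2^\nu=\Theta(\ell^c)$. Pack the tape into $dr$ digits in base $B$, with $r$ minimal. Tape contents are then elements of $\Xi$. We may assume that the initial state is universal.

*The network.* Take a plain station for each $q\in Q$, and make the accepting states sinks. Lead the source wire to the initial configuration. A deterministic state gets one outgoing wire for each digit it may read, with domain inside $\Xi$. For the other states we use identity wires with domain $\Xi$, as follows.

- For an existential state $q$ and each successor $q'$, take a merger, with wires from $q$ to $p_1$ and from $p_0$ to $q'$.
- For a universal state $q$, take a merger, with wires from $q$ to both $p_1$ and $p_2$. Lead its $p_0$ to the $p_0$ of a splitter. Lead the $p_1$ and $p_2$ of the splitter to the two successors $q',q''$.

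By Lemmas 3 and 10, there is an integer $K=O(r)$ such that

$$[q,\xi]\preceq[q',\xi']+K\Pi$$

for each deterministic or existential step, and

$$2[q,\xi]\preceq[q',\xi]+[q'',\xi]+K\Pi$$

for each universal step. Define $f$ by (3), with $M=(|Q||\Xi|+1)K$.

*Acceptance.* At a sink, $[q,\xi]\preceq\Pi$. By induction, $[q,\xi]\preceq(h+1)K\Pi$ whenever the machine accepts from $(q,\xi)$ and all paths from there have length at most $h$. The factor 2 at universal steps keeps this bound linear in $h$. For the initial configuration we can take $h<|Q||\Xi|$. So if the machine accepts, Lemma 3 gives $f\in\mathcal G_k$.

*Rejection.* Start with the function 1 on $Q\times\Xi$, and repeatedly apply the following update. The new value is 0 at accepting states and 1 at rejecting states. It is the mean over the successors at universal states, and the minimum over the successors at all other states. The iterates decrease to a fixed point $\varphi$.

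If all paths from a configuration halt, induction shows that $\varphi$ vanishes there exactly when the machine accepts from it. So if the machine rejects, we may scale $\varphi$ to be 1 at the initial configuration.

Use these values at the stations of $Q$, and 0 outside $\Xi$. In the merger of an existential step, give $p_2$ the value $\varphi(q',\xi)-\varphi(q,\xi)\ge0$. Lemma 10(a) then yields a valuation, and $f\notin\mathcal G_k$ by Theorem 5.

*The promise.* Follow the two paths from the source into the first merger. They give $s_1\cdots s_d\preceq t_h+M\Pi$ for $h=1,2$, where $t_1$ contains a literal $\bar\beta_b$ and $t_2$ contains $\beta_b$. Multiply the first relation by $\beta_b$ and the second by $\bar\beta_b$, and add. This shows that $f\in\mathcal G_{k+1}$ for every input. Since $Z\ne\emptyset$, the minimum of $f$ is 0. Its coefficients are integers of absolute value $n^{O(k)}$.

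*The running time.* We have $B^{dr}=\Theta(\ell^c)$, and therefore

$$n=O\big(|Q|\,r^2(2B)^r\big)=O\big(\ell^{\,3+(c/d)(1+1/\log_2B)}\big).$$

Listing the $O(n^2)$ penalties and sorting their monomials takes time $O(n^2\ell^{c_0})$, for an absolute constant $c_0$. As $d-\varepsilon\ge2$, an algorithm as in the theorem would decide the language in time $O(n^{d-\varepsilon}\ell^{c_0})$.

Choose $B$ so that $(1-\varepsilon/d)(1+1/\log_2B)<1$, and then choose $c$ large. The time becomes $O(\ell^{c-1})$, a contradiction. □

By (Boros and Lari 2014, Corollary 6 and Theorem 8), two rounds of their lift and project operator $\bar{\mathcal L}$ turn the standard linearization into $\mathbf Q_4$. Hence the bound given by these two rounds cannot be computed exactly in time $O(n^{3-\varepsilon})$ in this machine model, although the input has only $O(n^2\log n)$ bits.

For fixed $k\ge4$, the worst cases over $\mathcal G_k$ are as follows:

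$$\begin{array}{ll}
\text{shortest posiform of degree at most }k & \Theta(n^{k-1}),\\
\text{shortest posiform of any degree} & \Omega(n^{k-2})\text{ and }O(n^{k-1}),\\
\text{deterministic multitape time for membership} & \text{not }O(n^{k-1-\varepsilon}).
\end{array}$$

We have not determined the exponent in the second line. The third line matches the number of equations in Proposition 1, but we know no algorithm that is this fast.

## References

Adachi, A.; Iwata, S.; and Kasai, T. 1984. Some combinatorial game problems require $\Omega(n^k)$ time. *J. ACM* 31(2):361–376.

Atserias, A.; Lauria, M.; and Nordström, J. 2016. Narrow proofs may be maximally long. *ACM Trans. Comput. Logic* 17(3). arXiv:1409.2731.

Atserias, A., and Maneva, E. 2013. Sherali–Adams relaxations and indistinguishability in counting logics. *SIAM J. Comput.* 42(1):112–137.

Behrend, F. A. 1946. On sets of integers which contain no three terms in arithmetical progression. *Proc. Nat. Acad. Sci. USA* 32:331–332.

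Berkholz, C. 2012. On the complexity of finding narrow proofs. In *Proc. FOCS*. arXiv:1204.0775.

Boros, E.; Crama, Y.; and Hammer, P. L. 1992. Chvátal cuts and odd cycle inequalities in quadratic 0-1 optimization. *SIAM J. Discrete Math.* 5(2):163–177.

Boros, E., and Lari, I. 2014. Cones of nonnegative quadratic pseudo-Boolean functions. In *International Symposium on Artificial Intelligence and Mathematics*.

Freedman, D., and Drineas, P. 2005. Energy minimization via graph cuts: Settling what is possible. In *Proc. CVPR*.

Hennie, F. C., and Stearns, R. E. 1966. Two-tape simulation of multitape Turing machines. *J. ACM* 13(4):533–546.

Kolaitis, P. G., and Panttaja, J. 2003. On the complexity of existential pebble games. In *Proc. CSL*.

OpenAI. 2026. Unconditional time lower bounds for Weisfeiler–Leman equivalence. Preprint, github.com/openai/math.

Pippenger, N., and Fischer, M. J. 1979. Relations among complexity measures. *J. ACM* 26(2):361–381.

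Ruzsa, I. Z., and Szemerédi, E. 1978. Triple systems with no six points carrying three triangles. *Colloq. Math. Soc. János Bolyai* 18:939–945.

Sherali, H. D., and Adams, W. P. 1990. A hierarchy of relaxations between the continuous and convex hull representations for zero-one programming problems. *SIAM J. Discrete Math.* 3(3):411–430.
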